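\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{corollary}[Theorem]{Corollary}
\newtheorem{lemma}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{The Sharp Sample Size for Learning Trigonometric Polynomials and
Exponential Inequalities with Leading Constant One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $U$ be a complex random $n\times D$ matrix with independent rows. We show
that the operator norm of $n^{-1}U^*U-\E[n^{-1}U^*U]$ obeys the scalar Chernoff
bound of the worst fixed direction, with leading constant one, a prefactor of
at most $2D$ in the probability, and a remainder that involves only an iterated
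logarithm. As an application we determine the number of random samples needed
to place the spectrum of a Fourier sample second moment matrix in
$(1-\varepsilon,1+\varepsilon)$ with probability $1-\delta$. For the worst set of
$D$ frequencies, in any number of variables, it is asymptotic to
$D\ln(D/\delta)/\cI_\infty(\varepsilon)$, where $\cI_\infty$ is given by a
variational problem for band-limited functions. The constant is strictly
smaller than that of the matrix Chernoff inequality for every $\varepsilon$.
For small $\varepsilon$ it is about $1.374\,\varepsilon^{-2}$ instead of
$2\varepsilon^{-2}$.
\end{abstract}

\section{Introduction}

Consider a complex random $n\times D$ matrix $U$ whose rows are independent.
Gr\"ochenig, P\"otscher and Rauhut \cite[Theorems 3.1 and 3.6]{GPR} proved
exponential inequalities for the distance in operator norm between $n^{-1}U^*U$
and its mean. Their motivation was the random sampling of trigonometric
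polynomials with $D$ given frequencies, studied earlier in \cite{BG}. For this
problem they showed that about $3e\,\varepsilon^{-2}D\ln(D/\delta)$ samples make
the distance smaller than $\varepsilon$ with probability $1-\delta$
\cite[Theorem 4.1]{GPR}. The matrix Chernoff inequality \cite{Tr12} later
reduced the constant $3e$ to $2+O(\varepsilon)$, and it has become the standard
tool for such questions; see \cite{Ad,CDL,KUV}.

We prove an inequality for general $U$ that is precise enough to give the true
constant. The results are as follows.

(i) The deviation of $n^{-1}U^*U$ in operator norm is at most $1+\gamma$ times
the Chernoff bound for the deviation of a single quadratic form, plus a
remainder. Here $\gamma>0$ is arbitrary, and where the matrix Bernstein
inequality has $\ln(D/\delta)$, the remainder has $\ln\ln(D/\delta)$
(Theorem~\ref{thm:main}). The rows need not be identically distributed, and
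there is a version for unbounded rows.

(ii) For each frequency set $\Gamma\subset\mathbb Z^d$ of size $D$ the required
number of samples is $(1+o(1))\ln(D/\delta)/\cI_\Gamma(\varepsilon)$, with a
deterministic rate $\cI_\Gamma$, as soon as this quantity is of larger order
than $\varepsilon^{-2}D\ln\ln(D/\delta)$ (Theorem~\ref{thm:every}). Both the
upper and the lower bound are proved for $e^{-D}\le\delta\le1/2$.

(iii) Arithmetic progressions are asymptotically the worst frequency sets. The
best constant in front of $\varepsilon^{-2}D\ln(D/\delta)$ is identified for
every $\varepsilon\in(0,1]$. It lies between $2\kappa$ and
$2\kappa+2\varepsilon/3$, where $\kappa\approx0.687$ (Theorem~\ref{thm:worst}).

The closest precedent for (iii) is the theorem of Sen and Vir\'ag \cite{SV} on
the largest eigenvalue of a symmetric Toeplitz matrix with independent entries,
in which the same number $\kappa$ occurs. Their proof uses the off-diagonal
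decay of the Dirichlet kernel. No such decay is available for a general
frequency set or a general $U$, and our method is different. Other related work
is discussed in Section~\ref{sec:comp}. In contrast to \cite{GPR} and
\cite{Tr12}, our remainder terms carry an absolute constant that we have not
tried to make small. The gain is in the leading term, and no numerical
improvement is claimed for small $D$.

\medskip
\textbf{Notation.} We write $\|\cdot\|_2$ for the Euclidean norm of a vector and
the $L^2$-norm of a function, $\|\cdot\|$ for the operator norm, and $\preceq$
for the order on Hermitian matrices. The letter $C$ stands for absolute
constants, which may change from line to line. We put
\[
\chi(x)=e^x-1-x,\qquad h(x)=(1+x)\ln(1+x)-x .
\]

\section{Random Sampling of Trigonometric Polynomials}\label{sec:2}

Fix $\Gamma\subset\mathbb Z^d$ with $|\Gamma|=D$, and let $\mathcal P_\Gamma$ be
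the span of the functions $e^{2\pi ik\cdot x}$, $k\in\Gamma$, on the torus
$[0,1]^d$. For independent uniformly distributed points $x_1,\dots,x_n$, the
random Fourier matrix $U$ has entries $u_{tk}=e^{2\pi ik\cdot x_t}$. Thus
\[
\|n^{-1}U^*U-I\|=\max_{f\in\mathcal P_\Gamma,\ \|f\|_2=1}
\Big|n^{-1}\sum_{t=1}^n|f(x_t)|^2-1\Big| .
\]
If this norm is less than $\varepsilon<1$, the condition number of $U^*U$ is at
most $(1+\varepsilon)/(1-\varepsilon)$. Let
$n^*=n^*(\Gamma,\varepsilon,\delta)$ be the least positive integer such that
\[
\PP\big(\|n^{-1}U^*U-I\|\ge\varepsilon\big)\le\delta\qquad\text{for all }n\ge n^* .
\]
The matrix Chernoff inequality \cite[Theorem 1.1]{Tr12} gives, for
$0<\varepsilon\le1$,
\begin{equation}\label{eq:tropp}
n^*\le\Big\lceil \frac{D\ln(2D/\delta)}{h(\varepsilon)}\Big\rceil .
\end{equation}

We now introduce the rate that will replace $h(\varepsilon)/D$. For a bounded
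function $F\ge0$ with $\int F=1$, on the torus or on $\mathbb R$, let
\[
\Lambda_F(\theta)=\int\chi(\theta F),\qquad
\cI(F,\varepsilon)=\sup_{\theta>0}\big(\theta\varepsilon-\Lambda_F(\theta)\big).
\]
Let $PW$ be the space of all $g\in L^2(\mathbb R)$ whose Fourier transform
$\hat g(\xi)=\int g(x)e^{-2\pi ix\xi}dx$ vanishes outside $[0,1]$. Define
\begin{equation}\label{eq:rates}
\cI_\Gamma(\varepsilon)=\inf_{f\in\mathcal P_\Gamma,\,\|f\|_2=1}\cI(|f|^2,\varepsilon),
\qquad
\cI_\infty(\varepsilon)=\inf_{g\in PW,\,\|g\|_2=1}\cI(|g|^2,\varepsilon).
\end{equation}

\begin{lemma}\label{lem:rate}
Let $F$ be as above and $\varepsilon>0$.
\begin{enumerate}
\item[(a)] The supremum defining $\cI(F,\varepsilon)$ is attained at the solution
$\theta$ of $\Lambda_F'(\theta)=\varepsilon$. At this point
$\Lambda_F(\theta)\le\cI(F,\varepsilon)$ and
$\theta\varepsilon\le2\cI(F,\varepsilon)$.
\item[(b)] $\cI(F,a\varepsilon)\ge a^2\cI(F,\varepsilon)$ for $0<a\le1$.
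\item[(c)] $\cI(F,\varepsilon)=\min\{\int h(V):V\ge0,\ \int VF\ge\varepsilon\}$.
\item[(d)] If $F\le b$ and $c=\int F^2$, then
\[
\frac{\varepsilon^2}{2c+2b\varepsilon/3}\le\frac c{b^2}\,h\Big(\frac{b\varepsilon}c\Big)
\le\cI(F,\varepsilon)\le\frac{\varepsilon^2}{2c}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\Lambda_F$ is a power series with nonnegative coefficients whose
first term is $\theta^2\int F^2/2$. Hence
$2\Lambda_F(\theta)\le\theta\Lambda_F'(\theta)$ and
$\Lambda_F(a\theta)\le a^2\Lambda_F(\theta)$, which gives (a) and (b). For (c)
use Young's inequality $\theta FV\le\chi(\theta F)+h(V)$. Equality holds for
$V=e^{\theta F}-1$, and this $V$ satisfies $\int VF=\Lambda_F'(\theta)$. Part (d)
follows from $c\theta^2/2\le\Lambda_F(\theta)\le c\chi(\theta b)/b^2$ and the
classical bound $h(x)\ge x^2/(2+2x/3)$.
\end{proof}

Let $c_\Gamma$ and $\kappa$ be the suprema of $\int|f|^4$ and $\int|g|^4$ over
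the functions in \eqref{eq:rates}. These functions satisfy $|f|^2\le D$ and
$|g|^2\le1$. Therefore, for $0<\varepsilon\le1$,
\begin{equation}\label{eq:ratebounds}
2c_\Gamma\le\frac{\varepsilon^2}{\cI_\Gamma(\varepsilon)}
\le2c_\Gamma+\frac{2D\varepsilon}3\le3D,
\qquad
2\kappa\le\frac{\varepsilon^2}{\cI_\infty(\varepsilon)}\le2\kappa+\frac{2\varepsilon}3 .
\end{equation}
The number $\kappa$ goes back to Garsia, Rodemich and Rumsey \cite{GRR}. One has
$\sqrt\kappa=0.8288\ldots$; see \cite[Theorem 1]{SV}. Since
$c\mapsto c\,h(\varepsilon/c)$ is strictly decreasing and $\kappa<1$, part (d)
also gives
\begin{equation}\label{eq:strict}
\cI_\infty(\varepsilon)\ge\kappa\,h(\varepsilon/\kappa)>h(\varepsilon).
\end{equation}

\section{Exponential Inequalities For Sample Second Moment Matrices}\label{sec:3}

In this section $U$ is any complex random $n\times D$ matrix with independent
rows $u_{1\cdot},\dots,u_{n\cdot}$. We put
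\[
Q_n=\E[n^{-1}U^*U],\qquad \Xi=n^{-1}U^*U-Q_n .
\]
For a fixed unit vector $z$, the quadratic form
$z^*\Xi z=n^{-1}\sum_t(|u_{t\cdot}z|^2-\E|u_{t\cdot}z|^2)$ is an average of
independent real random variables. For $s>0$ define
\begin{equation}\label{eq:q}
q_\pm(s)=\sup_{\|z\|_2=1}\ \inf_{\theta>0}
\frac{s+\ln\E\exp(\pm\theta z^*\Xi z)}{\theta},
\qquad q(s)=\max\{q_+(s),q_-(s)\}.
\end{equation}
Thus $q_\pm(s)$ is the deviation at which the scalar Chernoff bound for the
worst direction equals $e^{-s}$. The logarithm in \eqref{eq:q} is nonnegative,
so
\begin{equation}\label{eq:qmono}
0\le q_\pm(s)\le q_\pm(s')\le(s'/s)\,q_\pm(s)\qquad(s\le s').
\end{equation}

\subsection{The Case of Bounded Rows}

The following is our main result.

\begin{Theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Assume that the
rows of $U$ are independent, that $\|u_{t\cdot}\|_2^2\le K$ almost surely for all
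$t$, and that $Q_n\ne0$. Put $r=\Tr Q_n/\|Q_n\|\le D$. Let $s\ge2$ and
$0<\gamma\le1$, and set
\begin{equation}\label{eq:rho}
\rho=\sqrt{\frac{K\|Q_n\|\ln s}{\gamma n}}+\frac{K\ln s}{\gamma^2n}.
\end{equation}
Then, for either choice of sign,
\begin{equation}\label{eq:main}
\PP\big(\lambda_{\max}(\pm\Xi)\ge q_\pm(s)+\gamma q(s)+C\rho\big)\le re^{-s}.
\end{equation}
In particular, with probability at least $1-2re^{-s}$,
\[
\|n^{-1}U^*U-Q_n\|<\varepsilon:=(1+\gamma)q(s)+C\rho .
\]
If $\varepsilon<\lambda_{\min}(Q_n)$, then on this event the condition number of
$U^*U$ is at most
$(\lambda_{\max}(Q_n)+\varepsilon)/(\lambda_{\min}(Q_n)-\varepsilon)$.
\end{Theorem}

The estimate has the form of a union bound over $r$ fixed directions, although
the norm is a supremum over the whole sphere. By the lower bound in
Theorem~\ref{thm:every}, the factor $1+\gamma$ cannot be replaced by a constant
smaller than one.

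\subsubsection{Comparison With Earlier Results}\label{sec:comp}

Let $\sigma_*^2=\sup_{\|z\|_2=1}n^{-1}\sum_t\operatorname{Var}|u_{t\cdot}z|^2$,
which is at most $K\|Q_n\|$. Bernstein's bound on the moment generating function
\cite[Sections 2.4 and 2.8]{BLM} gives
\begin{equation}\label{eq:bern}
q(s)\le\sqrt{2\sigma_*^2s/n}+Ks/(3n).
\end{equation}
The matrix Bernstein inequality \cite{Tr12}, which followed \cite{Ru,Ol} and was
extended to effective ranks in \cite{Mi}, yields a bound of the same form. There
$\sigma_*^2$ is replaced by the matrix variance
$\|n^{-1}\sum_t\E(u_{t\cdot}^*u_{t\cdot}-\E u_{t\cdot}^*u_{t\cdot})^2\|$, which is
at least $\sigma_*^2$. For the Fourier matrix the two variances are $c_\Gamma-1$
and $D-1$. The choice $\gamma=(\ln s/s)^{1/3}$ shows that our additional terms
satisfy
\[
\gamma q(s)+\rho\le C\Big(\frac{\ln s}s\Big)^{1/3}
\Big(\sqrt{K\|Q_n\|s/n}+Ks/n\Big).
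\]

Under the entrywise moment conditions of \cite[Theorem 3.1]{GPR}, with
parameters $v$ and $M$, Minkowski's inequality and $\sum_{k,j}|z_kz_j|\le D$
give $q(s)\le2D\sqrt{vs/n}+\sqrt2DMs/n$. Hence our leading term is never larger
than the deviation that is obtained there at failure probability $4D^2e^{-s}$.

Bounds without logarithms, up to unspecified constant factors, are known when
the one-dimensional marginals have bounded moments of order greater than two
\cite{Ti}. This assumption fails for Fourier matrices whose frequencies form an
interval. The results of \cite{BBvH,BvH,Tr26} compare a random matrix with a free
or Gaussian model. For fixed $\varepsilon$, however, the threshold in
Section~\ref{sec:4} is governed by the Poisson-type rate \eqref{eq:rates}. For
matrices with independent entries, the norm is described by weak moments up to
constant factors in \cite{LS,Me}. The proof in \cite{Me}, which extends an
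argument of Fang, uses vector-valued polynomials of low degree, as does our
Lemma~\ref{lem:local}.

\subsection{Proof of Theorem \ref{thm:main}}

The proof has three steps. We first show that a fixed vector has very little
spectral mass above the level $q_+(s)$. We then use the fact that each row
contributes a matrix of rank one to conclude that there is no spectrum much
above this level. Both steps involve a preliminary bound $T$ on the norm, which
the last step removes.

Fix a sign $\sigma\in\{-1,1\}$ and normalize by setting
\[
v_t=K^{-1/2}u_{t\cdot}^*,\quad S_t=\E v_tv_t^*,\quad
X_t=\sigma(v_tv_t^*-S_t),\quad A_J=\sum_{t\in J}X_t
\]
for $J\subset\{1,\dots,n\}$. Let $A=A_{\{1,\dots,n\}}=\sigma(n/K)\Xi$ and
$N=\|\sum_tS_t\|$. Then $\|v_t\|_2\le1$, $\|X_t\|\le1$ and $\sum_t\Tr S_t=rN$.
\emph{In this subsection $q_\pm$ and $q$ are defined with $A$ in place of $\Xi$.}
With $L=\ln s$, the remainder \eqref{eq:rho} becomes
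\[
\rho_\gamma=\sqrt{NL/\gamma}+L/\gamma^2 ,
\]
and \eqref{eq:bern} gives $q(s)\le\sqrt{2Ns}+s/3$. Put
$m(s)=(\E\|A\|^s)^{1/s}$. By Jensen's inequality,
$(\E\|A_J\|^s)^{1/s}\le m(s)$ for every $J$.

For every fixed $J$ and $z\in\mathbb C^D$ we have
\begin{equation}\label{eq:excess}
\E\big(z^*A_Jz-q_+(s)\|z\|_2^2\big)_+\le\frac{q_+(s)}s\,e^{-s}\|z\|_2^2 .
\end{equation}
Indeed, let $\|z\|_2=1$ and $b>q_+(s)$, and choose $\theta>0$ with
$s+\ln\E e^{\theta z^*Az}\le\theta b$. Then $\theta\ge s/b$, and by Jensen's
inequality
\[
\E(z^*A_Jz-b)_+\le\theta^{-1}\E e^{\theta(z^*Az-b)}\le(b/s)e^{-s}.
\]
Now let $b$ decrease to $q_+(s)$.

In the next two lemmas we write $q_+=q_+(s)$ and assume that $s\ge2$, $\gamma$
and $T$ satisfy
\begin{equation}\label{eq:adm}
\begin{gathered}
0<\gamma\le1/32,\qquad \gamma^3s\ge L,\\
T\ge q_+,\qquad T\ge e\,(m(s)+1),\qquad\gamma^3T\ge L,\qquad\gamma^3T^2\ge NL .
\end{gathered}
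\end{equation}
Set $\tau=\gamma/T$ and $k=\lceil L/\gamma^2\rceil$. Then $L\ge1$ and
\begin{equation}\label{eq:k}
k\le2L/\gamma^2,\qquad k\le2\gamma T,\qquad2k\le s,\qquad\tau\le\gamma^2 .
\end{equation}

\begin{lemma}\label{lem:local}
Assume \eqref{eq:adm}. Let $H$ be a deterministic Hermitian matrix with
$\|H\|\le1$, let $B=H+A_J$ for a fixed set $J$, and let $z$ be a fixed unit
vector. Then
\[
\PP\Big(\|(I+\tau B)^kz\|_2>e^{k(\tau q_++20\gamma^2)}\Big)\le2e^{-s+12L/\gamma}.
\]
\end{lemma}

We estimate $(I+\tau B)^kz$ by a stochastic power iteration of Oja's type
\cite{Oj} that reads only a small fraction of the rows. As in sample compression
arguments \cite{FW}, the scalar bound can then be applied to the rows that were
not read.

\begin{proof}
Put $y=(\|A_J\|+1)/T$. Then $\|B\|\le Ty$ and $(\E y^s)^{1/s}\le1/e$, so that
$\PP(y>1)\le e^{-s}$. From $X_j^2\preceq2v_jv_j^*+2S_j$ and \eqref{eq:adm} we get
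\begin{equation}\label{eq:nu}
\nu^2:=\Big\|\sum_{j\in J}X_j^2\Big\|\le4N+2Ty\le(4+2y)\gamma^3T^2/L .
\end{equation}

Let $\eta_{jl}$, $j\in J$, $1\le l\le k$, be independent Bernoulli variables with
mean $p=\gamma/k$, independent of $U$. Write $\E'$ for the expectation over these
variables only. Define
\[
Z_l=H+p^{-1}\sum_{j\in J}\eta_{jl}X_j,\qquad z_0=z,\qquad
z_l=(I+\tau Z_l)z_{l-1},
\]
and $a_l=\E'\|z_l\|_2^2$. Since $\E'z_k=(I+\tau B)^kz$, we have
$\|(I+\tau B)^kz\|_2^2\le a_k$. Moreover
$\E'Z_l^2=B^2+(p^{-1}-1)\sum_{j\in J}X_j^2$, and
$\tau^2\nu^2/p\le\gamma^2(8+4y)$ by \eqref{eq:k} and \eqref{eq:nu}. Hence
\begin{equation}\label{eq:rec}
a_{l+1}\le a_l+2\tau\,\E'z_l^*Bz_l+\gamma^2(y^2+4y+8)a_l .
\end{equation}
In particular $a_{l+1}\le(1+\gamma(y+2))^2a_l$. As $2k\le s$, Minkowski's
inequality yields the rough bound
\begin{equation}\label{eq:rough}
\E a_l\le(1+3\gamma)^{2k}\le e^{12L/\gamma}\qquad(0\le l\le k).
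\end{equation}

We now estimate the middle term of \eqref{eq:rec} more carefully. Fix $l<k$. Let
$\zeta_j$ be the indicator of the event that $\eta_{ji}=1$ for some $i\le l$. Put
$\bar p=\E'\zeta_j\le\gamma$ and $J'=\{j\in J:\zeta_j=0\}$. Then
\begin{equation}\label{eq:split}
(1-\bar p)A_J=A_{J'}+\sum_{j\in J}(\zeta_j-\bar p)X_j .
\end{equation}
Given the Bernoulli variables and the rows with index in $J\setminus J'$, the
vector $z_l$ is fixed, while the rows with index in $J'$ keep their original
joint law. By \eqref{eq:excess} and \eqref{eq:rough}, the random variable
$R_l=\E'(z_l^*A_{J'}z_l-q_+\|z_l\|_2^2)_+$ therefore satisfies
\begin{equation}\label{eq:Rl}
\E R_l\le(T/s)\,e^{-s+12L/\gamma}.
\end{equation}

For the last sum in \eqref{eq:split}, keep $U$ fixed and regard $z_l$ as a
function of the independent vectors $\omega_j=(\eta_{j1},\dots,\eta_{jl})$,
$j\in J$. Let $P_j$ denote averaging over $\omega_j$, and put $d_j=z_l-P_jz_l$.
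Expanding the product shows that $z_l$ is a sum of terms each of which depends
on at most $l$ of the $\omega_j$. Its orthogonal Hoeffding decomposition
\cite{ES} thus has only components $z_{l,G}$ with $G\subset J$, $|G|\le l$, and
\[
\sum_j\E'\|d_j\|_2^2=\sum_G|G|\,\E'\|z_{l,G}\|_2^2\le ka_l .
\]
Also $\sum_j\E'\|X_jP_jz_l\|_2^2\le\sum_j\E'\|X_jz_l\|_2^2\le\nu^2a_l$. The
variable $\zeta_j-\bar p$ is independent of $P_jz_l$, is centered, has modulus at
most $1$, and has variance at most $\gamma$. By the Cauchy--Schwarz inequality,
\begin{align*}
\sum_j\E'(\zeta_j-\bar p)z_l^*X_jz_l
&=\sum_j\E'(\zeta_j-\bar p)\big(2\operatorname{Re}(d_j^*X_jP_jz_l)+d_j^*X_jd_j\big)\\
&\le\big(2\nu\sqrt{\gamma k}+k\big)a_l .
\end{align*}
On the event $\{y\le1\}$ the right-hand side is at most
$(2\sqrt{12}+2)\gamma Ta_l\le9\gamma Ta_l$. Using \eqref{eq:split},
$(1-\bar p)^{-1}\le1+2\gamma$, $q_+\le T$ and $\|H\|\le\gamma T$, we obtain on
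this event
\[
\E'z_l^*Bz_l\le(q_++13\gamma T)a_l+2R_l .
\]
By \eqref{eq:rec}, $a_{l+1}\le(1+2\tau q_++39\gamma^2)a_l+4\tau R_l$, and so
\[
a_k\le e^{k(2\tau q_++39\gamma^2)}\Big(1+4\tau\sum_{l<k}R_l\Big)
\qquad\text{on }\{y\le1\}.
\]
By \eqref{eq:Rl}, $4\gamma k\le s$ and Markov's inequality, the last factor
exceeds $2$ with probability at most $e^{-s+12L/\gamma}$. Since
$2\le e^{k\gamma^2}$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:global}
Assume \eqref{eq:adm}. Then
$\PP(\lambda_{\max}(A)\ge q_++26\gamma T)\le re^{-s+13L/\gamma}$.
\end{lemma}

We use exchangeable pairs, as in \cite{MJCFT}, but with a bounded test function
in place of the exponential.

\begin{proof}
Put $\Delta=\gamma T$, $b=q_++24\Delta$ and $\beta=2s/\Delta$. By \eqref{eq:adm},
$\Delta\ge16$ and $N\le\Delta^2$. Choose a smooth function $\psi>0$ on
$\mathbb R$ with
\[
\psi=e^{-s}\text{ on }(-\infty,b+\Delta],\qquad
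\psi=1\text{ on }[b+2\Delta,\infty),\qquad0\le(\ln\psi)'\le\beta .
\]
For $x\ge y$, the divided difference $\psi[x,y]$ (equal to $\psi'(x)$ if $x=y$)
is at most $\psi(x)\min\{\beta,1/(x-y)\}$, and it vanishes if $x\le b+\Delta$.
Hence, for all real $x,y$, we have $0\le\psi[x,y]\le\beta$ and
\begin{equation}\label{eq:divdiff}
\psi[x,y]\le\psi(x)\big(\beta1_{\{y\ge b\}}+\Delta^{-1}\big)
+\psi(y)\big(\beta1_{\{x\ge b\}}+\Delta^{-1}\big).
\end{equation}

Fix $t$. Write $v=v_t$ and let $\tilde v$ be a copy of $v$ that is independent
of $U$. The matrix $B=A-\sigma vv^*=\sum_{j\ne t}X_j-\sigma S_t$ is independent
of $(v,\tilde v)$ and is of the form considered in Lemma~\ref{lem:local}. For
$0\le w\le1$ put
\[
B_w=B+\sigma\big(wvv^*+(1-w)\tilde v\tilde v^*\big).
\]
Then $B_1=A$, while $B_0$ has the same law as $A$ and is independent of $v$.

\emph{Spectral mass along the path.} Let $z,\tilde z$ be the unit vectors in the
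directions of $v,\tilde v$; for a zero vector take any fixed unit vector. Put
$M=I+\tau B$ and $\ell=e^{\tau q_++20\gamma^2}$. Let $\mathcal G$ be the event
that $\|M^kz\|_2\le\ell^k$ and $\|M^k\tilde z\|_2\le\ell^k$. By
Lemma~\ref{lem:local},
\begin{equation}\label{eq:G}
\PP(\mathcal G^c\mid v,\tilde v)\le4e^{-s+12L/\gamma}.
\end{equation}
On $\mathcal G$, the spectral theorem and H\"older's inequality give
$|x^*M^jy|\le\ell^j$ for $x,y\in\{z,\tilde z\}$ and $0\le j\le2k$. We have
$I+\tau B_w=M+\sigma\tau(czz^*+\tilde c\tilde z\tilde z^*)$ with
$c,\tilde c\ge0$ and $c+\tilde c\le1$. Expanding the power, we obtain
\[
x^*(I+\tau B_w)^{2k}x\le(\ell+\tau)^{2k}\le e^{2k(\tau q_++21\gamma^2)},
\qquad x\in\{z,\tilde z\}.
\]
On the other hand $\tau b=\tau q_++24\gamma^2\le2\gamma$, whence
$\ln(1+\tau b)\ge\tau q_++22\gamma^2$. If $\Pi_w$ is the spectral projection of
$B_w$ for $[b,\infty)$, it follows that on $\mathcal G$, for all $w$,
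\begin{equation}\label{eq:mass}
\|\Pi_wv\|_2^2,\ \|\Pi_w\tilde v\|_2^2\le e^{-2k\gamma^2}\le s^{-2}.
\end{equation}

\emph{Derivatives along the path.} For Hermitian $Y,Y'$ let $\cD_w(Y,Y')$ be the
derivative of $x\mapsto\Tr(Y'\psi(B_w+xY))$ at $0$. In an orthonormal eigenbasis
of $B_w$, with eigenvalues $\lambda_i$, the Daleckii--Krein formula
\cite[Theorem V.3.3]{Bh} reads
\[
\cD_w(Y,Y')=\sum_{i,j}\psi[\lambda_i,\lambda_j]\,Y_{ij}\overline{Y'_{ij}} .
\]
So $\cD_w$ is a positive semidefinite form. We write $\cD_w(Y)=\cD_w(Y,Y)$. We
always have $\cD_w(vv^*)\le\beta\|v\|_2^2$, and likewise for $\tilde v$. Put
\[
F(w)=v^*\psi(B_w)v,\qquad\tilde F(w)=\tilde v^*\psi(B_w)\tilde v,\qquad
\Phi=\max_{0\le w\le1}\big(F(w)+\tilde F(w)\big).
\]
On $\mathcal G$, the estimates \eqref{eq:divdiff} and \eqref{eq:mass} give
\begin{equation}\label{eq:Dgood}
\cD_w(vv^*)+\cD_w(\tilde v\tilde v^*)
\le2(\beta s^{-2}+\Delta^{-1})\big(F(w)+\tilde F(w)\big)\le4\Phi/\Delta .
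\end{equation}
Let $Y=vv^*-\tilde v\tilde v^*$. Then $F'(w)=\sigma\cD_w(Y,vv^*)$, so
$|F'|\le8\Phi/\Delta$ on $\mathcal G$ by the Cauchy--Schwarz inequality. The same
holds for $\tilde F$. Thus $\Phi\le F(0)+\tilde F(1)+8\Phi/\Delta$, and
\begin{equation}\label{eq:Phi}
\Phi\le2\big(F(0)+\tilde F(1)\big)\qquad\text{on }\mathcal G .
\end{equation}
By independence, $\E F(0)=\E\tilde F(1)=\E\Tr(S_t\psi(A))$.

\emph{Conclusion.} We have $\E\Tr(X_t\psi(A))=\sigma\E\Tr(Y\psi(B_1))$.
Interchanging $v$ and $\tilde v$ shows that
\begin{align*}
\E\Tr(X_t\psi(A))&=\frac\sigma2\,\E\Tr\big(Y(\psi(B_1)-\psi(B_0))\big)
=\frac12\,\E\int_0^1\cD_w(Y)\,dw\\
&\le\E\int_0^1\big(\cD_w(vv^*)+\cD_w(\tilde v\tilde v^*)\big)\,dw\\
&\le\frac{16}\Delta\Big(\E\Tr(S_t\psi(A))+se^{-s+12L/\gamma}\Tr S_t\Big).
\end{align*}
In the last step we used \eqref{eq:Dgood} and \eqref{eq:Phi} on $\mathcal G$, and
\eqref{eq:G} on its complement. Put $\varphi=\psi-e^{-s}\ge0$ and sum over $t$.
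Since $\E\Tr A=0$ and $N\le\Delta^2$, we get
\[
\E\Tr(A\varphi(A))\le16\Delta\Big(\E\Tr\varphi(A)+2rse^{-s+12L/\gamma}\Big).
\]
The function $\varphi$ vanishes below $25\Delta$, so the left-hand side is at
least $25\Delta\,\E\Tr\varphi(A)$. Therefore
$\E\Tr\varphi(A)\le\frac{32}9rse^{-s+12L/\gamma}$. Finally,
$\Tr\varphi(A)\ge1-e^{-s}\ge8/9$ whenever $\lambda_{\max}(A)\ge b+2\Delta$, and
$4s\le e^{L/\gamma}$.
\end{proof}

It remains to choose $T$. Let $\gamma_1=10^{-3}$, and fix an absolute constant
$s_0\ge3$ such that $\gamma_1^3u\ge\ln u$ and $2u^{13/\gamma_1}\le e^{u/4}$ for
all $u\ge s_0$. The theorem is trivial for $s<\ln r$. Assume first that
$s\ge\max\{s_0,\ln r\}$. We claim that
\begin{equation}\label{eq:apriori}
\mu:=\sup_{u\ge s}\frac{m(u)}u\le C\,\frac{W(s)}s,\qquad\text{where }
W(u)=q(u)+\sqrt{N\ln u}+\ln u .
\end{equation}
Note that $\mu<\infty$ because $\|A\|\le n$, and that $W(u)/u$ is nonincreasing
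for $u\ge3$. For $u\ge4s$, conditions \eqref{eq:adm} hold for both $A$ and $-A$
with $(s,\gamma,T)$ replaced by $(u,\gamma_1,e\mu u+\gamma_1^{-3}W(u))$. Put
$\alpha=26e\gamma_1\mu+(1+26\gamma_1^{-2})W(s)/s$. Lemma~\ref{lem:global} gives
\[
\PP(\|A\|\ge\alpha u)\le2re^{-u}u^{13/\gamma_1}\le e^{-u/2}\qquad(u\ge4s).
\]
So $\|A\|/\alpha$ is stochastically dominated by $4s+2\mathcal E$, where
$\mathcal E$ is a standard exponential variable. Hence
$m(u)\le\alpha(4s+2u)\le6\alpha u$ for all $u\ge s$, that is, $\mu\le6\alpha$.
Since $156e\gamma_1<1/2$, this proves \eqref{eq:apriori}.

Let $\gamma_0=(L/s)^{1/3}\le\gamma_1$ and suppose that
$\gamma_0\le\gamma\le1/32$. Put $s'=(1+\gamma)s$, so that $\ln s'\le2L$. By
\eqref{eq:qmono} and \eqref{eq:apriori}, conditions \eqref{eq:adm} hold at $s'$
with
\[
T=CW(s)+\gamma^{-3/2}\sqrt{2NL}+2\gamma^{-3}L .
\]
We have $13\ln s'/\gamma\le26\gamma^2s\le\gamma s$ and
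$q_+(s')\le(1+\gamma)q_+(s)$. Thus Lemma~\ref{lem:global} yields
\begin{equation}\label{eq:almost}
\PP\big(\lambda_{\max}(A)\ge q_+(s)+C\gamma q(s)+C\rho_\gamma\big)\le re^{-s}.
\end{equation}
For $\gamma<\gamma_0$, the estimate \eqref{eq:almost} follows from the case
$\gamma=\gamma_0$, because
$\gamma_0q(s)\le\gamma_0(\sqrt{2Ns}+s)\le2\rho_{\gamma_0}\le2\rho_\gamma$.
Dividing $\gamma$ by a large absolute constant gives \eqref{eq:main} for all
$0<\gamma\le1$. Finally, the case $2\le s<s_0$ follows from the case $s=s_0$,
since $q(s_0)\le C(\sqrt N+1)\le C\rho_\gamma$. This proves
Theorem~\ref{thm:main}.\qed

\subsection{The Case of Unbounded Rows}

The next result covers the unbounded rows that are admitted in \cite{GPR}.

\begin{corollary}\label{cor:unbounded}
Assume that the rows of $U$ are independent and that
$\E\exp(x_0\|u_{t\cdot}\|_2^2)<\infty$ for some $x_0>0$ and all $t$. Let $K>0$,
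$s\ge2$ and $0<\gamma\le1$, and define $\rho$ by \eqref{eq:rho}. Then
\[
\|n^{-1}U^*U-Q_n\|<(1+\gamma)q(s)+C\big(q(1)+\rho\big)
\]
with probability at least $1-2De^{-s}-2\PP(\max_t\|u_{t\cdot}\|_2^2>K)$.
\end{corollary}

\begin{proof}
We may assume that $\Omega=\{\max_t\|u_{t\cdot}\|_2^2\le K\}$ has probability at
least $1/2$. Conditionally on $\Omega$ the rows are independent and bounded. Let
$\tilde Q_n$ and $\tilde q$ refer to the conditional law. Conditioning at most
doubles the expectation of a nonnegative variable. Hence $\tilde Q_n\preceq2Q_n$
and
\[
\ln\E\big[e^{\pm\theta z^*\Xi z}\mid\Omega\big]\le1+\ln\E e^{\pm\theta z^*\Xi z}.
\]
By Jensen's inequality this gives $\|\tilde Q_n-Q_n\|\le q(1)$. It then gives
$\tilde q(s)\le q(s+1)+q(1)\le q(s)+2q(1)$, by \eqref{eq:qmono}. Now apply
Theorem~\ref{thm:main} to the conditional law; the case $\tilde Q_n=0$ is
trivial.
\end{proof}

\section{The Sharp Sample Size for Trigonometric Polynomials}\label{sec:4}

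We return to the random Fourier matrix of Section~\ref{sec:2}. Throughout this
section
\[
D\ge4,\qquad0<\varepsilon\le1,\qquad e^{-D}\le\delta\le1/2,\qquad s=\ln(D/\delta),
\]
so that $2\le s\le2D$.

\begin{Theorem}\label{thm:every}
Let $\Gamma\subset\mathbb Z^d$ have size $D$, and put
$n_0=\ln(D/\delta)/\cI_\Gamma(\varepsilon)$. Then, for every $0<\gamma\le1$,
\[
\big|n^*(\Gamma,\varepsilon,\delta)-n_0\big|\le\gamma n_0
+\frac{CD\ln\ln(D/\delta)}{\gamma^2\varepsilon^2},
\]
where $C$ is an absolute constant. The upper bound on $n^*$ also holds for
$0<\delta<e^{-D}$.
\end{Theorem}

\begin{Theorem}\label{thm:worst}
With an absolute implied constant, and for every $d\ge1$,
\[
\max_{\Gamma\subset\mathbb Z^d,\ |\Gamma|=D}n^*(\Gamma,\varepsilon,\delta)
=\Big(1+O\big((\ln s/s)^{1/3}\big)\Big)\frac{D\ln(D/\delta)}{\cI_\infty(\varepsilon)} .
\]
The same formula holds for $n^*(\Gamma,\varepsilon,\delta)$ whenever $\Gamma$ is
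an arithmetic progression of length $D$.
\end{Theorem}

By \eqref{eq:strict}, the leading constant is strictly smaller than the one in
\eqref{eq:tropp} for every $\varepsilon$. As $D\to\infty$ and $\varepsilon\to0$,
the coefficient of $\varepsilon^{-2}D\ln(D/\delta)$ is $3e\approx8.15$ in
\cite{GPR} and $2$ in \eqref{eq:tropp}. By \eqref{eq:ratebounds}, its true value
is $2\kappa\approx1.374$.

\subsection{Proof of Theorem \ref{thm:every}}

Write $\cI=\cI_\Gamma(\varepsilon)$ and $R=\varepsilon^{-2}D\ln s$. After
rescaling $\gamma$, it suffices to prove $|n^*-n_0|\le10\gamma n_0+CR/\gamma^2$
for $0<\gamma\le1/100$.

\emph{The upper bound.} Let $s'=s+\ln2$ and $n_1=s'/\cI$. By
\eqref{eq:ratebounds}, $n_1\le n_0+3R$. Let $n\ge n_1$ and $a=\sqrt{n_1/n}$. For
$F=|f|^2$ with $f\in\mathcal P_\Gamma$ and $\|f\|_2=1$, and for $\theta>0$, the
inequality $\ln x\le x-1$ gives
\[
\ln\E e^{\pm\theta(F(x_1)-1)}\le\int\chi(\pm\theta F)\le\Lambda_F(\theta).
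\]
By Lemma~\ref{lem:rate}(a),(b) there is $\theta>0$ with
$\theta a\varepsilon-\Lambda_F(\theta)\ge a^2\cI=s'/n$. Using $n\theta$ in
\eqref{eq:q}, we conclude that $q(s')\le a\varepsilon$. Apply
Theorem~\ref{thm:main} with $Q_n=I$ and $K=r=D$. With probability at least
$1-\delta$,
\begin{align*}
\varepsilon^{-1}\|n^{-1}U^*U-I\|
&<(1+\gamma)a+C\sqrt{\frac R{\gamma n}}+\frac{CR}{\gamma^2n}\\
&\le\frac12+2\gamma+\frac{n_1+CR/\gamma^2}{2n},
\end{align*}
where we used the arithmetic--geometric mean inequality twice. The last
expression is at most $1$ if $(1-4\gamma)n\ge n_1+CR/\gamma^2$. This proves the
upper bound.

\emph{The lower bound.} We tilt the distribution of the sample towards a random
translate of an almost extremal polynomial. We then bound the second moment of
a truncated likelihood ratio, a standard device in detection theory \cite{IS}.

We may assume that $n_0\ge100R/\gamma^2$, since otherwise there is nothing to
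prove. Together with $n_0\le3Ds/\varepsilon^2$ and $2\le s\le2D$, this gives
\begin{equation}\label{eq:lowass}
\gamma s\ge2\ln s,\qquad\cI=s/n_0\le3\gamma^2\varepsilon^2/100 .
\end{equation}
Let $n=\lfloor(1-10\gamma)n_0\rfloor\ge n_0/2$. We show that
$\PP(\|n^{-1}U^*U-I\|\ge\varepsilon)>\delta$, which implies
$n^*>(1-10\gamma)n_0$.

Choose $F=|f|^2$, with $f\in\mathcal P_\Gamma$ and $\|f\|_2=1$, such that
$\cI(F,\varepsilon)\le(1+\gamma)\cI$. Put $\varepsilon'=(1+2\gamma)\varepsilon$.
By Lemma~\ref{lem:rate}(b), $\cI':=\cI(F,\varepsilon')\le(1+6\gamma)\cI$. Let
$\theta$ solve $\Lambda_F'(\theta)=\varepsilon'$, and put $V=e^{\theta F}-1$ and
$b=\int V$. By Lemma~\ref{lem:rate}(a) and \eqref{eq:lowass},
\[
b=\theta+\Lambda_F(\theta)\le3\cI'/\varepsilon\le4\cI/\varepsilon\le\gamma\varepsilon/3 .
\]
For $y$ in the torus, let $\PP_y$ be the law under which $x_1,\dots,x_n$ are
independent with density $e^{\theta F(\cdot-y)}/(1+b)$. Let
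$\mathcal L_y=d\PP_y/d\PP$. Under $\PP_y$ the variable $F(x_t-y)$ has mean
\[
\mu=\frac{1+\varepsilon'}{1+b}\ge1+\varepsilon'-3b\ge1+\varepsilon+\gamma\varepsilon
\]
and variance at most $D\mu\le3D$. By Chebyshev's inequality, the event
\[
E_y=\Big\{\Big|n^{-1}\sum_tF(x_t-y)-\mu\Big|\le\gamma\varepsilon\Big\}
\]
satisfies $\PP_y(E_y)\ge1-3D/(n\gamma^2\varepsilon^2)\ge0.9$. The space
$\mathcal P_\Gamma$ is invariant under translations, so each $E_y$ implies
$\|n^{-1}U^*U-I\|\ge\varepsilon$. It is therefore enough to show that
$\PP(Z>0)>\delta$, where
\[
Z=\int\mathcal L_y1_{E_y}\,dy,\qquad\E Z\ge0.9 .
\]

Since $(1+b)\ln(1+b)\ge b$ and $\theta(1+\varepsilon')-b=\cI'$, we have
$\theta\mu-\ln(1+b)\le\cI'$. Hence on $E_y$
\[
\ln\mathcal L_y\le n(\cI'+\theta\gamma\varepsilon)\le n(1+2\gamma)\cI'
\le n(1+9\gamma)\cI\le(1-\gamma)s .
\]
By \eqref{eq:lowass} it follows that, for all $y,y'$,
\begin{equation}\label{eq:near}
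\E[\mathcal L_y1_{E_y}\mathcal L_{y'}1_{E_{y'}}]\le e^{(1-\gamma)s}\le\frac D{\delta s^2}.
\end{equation}
Next let $c(y)=\int V(x)V(x-y)\,dx\ge0$. Then
\begin{equation}\label{eq:far}
\E[\mathcal L_y\mathcal L_{y'}]=\Big(\frac{1+2b+c(y-y')}{(1+b)^2}\Big)^n\le e^{nc(y-y')}.
\end{equation}
As $\int c=b^2$, the set where $nc>1/10$ has measure at most
\[
10nb^2\le\frac{160\,n_0\cI^2}{\varepsilon^2}=\frac{160\,s^2}{n_0\varepsilon^2}
\le\frac{s^2}{10D}.
\]
We use \eqref{eq:near} when $y-y'$ lies in this set and \eqref{eq:far} otherwise.
This gives $\E Z^2\le e^{1/10}+1/(10\delta)$. Consequently, since
$\delta\le1/2$,
\[
\PP(Z>0)\ge\frac{(\E Z)^2}{\E Z^2}\ge\frac{0.81\,\delta}{e^{1/10}\delta+0.1}>\delta .
\]
This completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:worst}}

We need Gabriel's rearrangement theorem \cite{Ga}; see also
\cite[Chapter X]{HLP}.

\emph{Let $f$ be a trigonometric polynomial in one variable. Let $f^+$ be the
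trigonometric polynomial whose coefficients at $0,1,-1,2,-2,\dots$ are the moduli
of the coefficients of $f$ in nonincreasing order. Then
$\int_0^1|f|^{2j}\le\int_0^1|f^+|^{2j}$ for every positive integer $j$.}

Write $\cI_D$ for the rate $\cI_\Gamma$ of the set $\Gamma=\{0,\dots,D-1\}$.
Every arithmetic progression of length $D$ in $\mathbb Z^d$ has this rate,
because $k\cdot x_1$ is uniformly distributed modulo $1$ for $k\ne0$.

\begin{lemma}\label{lem:compare}
For every $\Gamma\subset\mathbb Z^d$ of size $D$ we have
$\cI_\Gamma(\varepsilon)\ge\cI_D(\varepsilon)$. Moreover,
\begin{equation}\label{eq:compare}
D\,\cI_D(\varepsilon)\le\cI_\infty(\varepsilon)\le(1+4D^{-1/2})\,D\,\cI_D(\varepsilon).
\end{equation}
\end{lemma}

\begin{proof}
Let $f\in\mathcal P_\Gamma$ and $j\ge1$. Choose a group homomorphism
$\mathbb Z^d\to\mathbb Z$ that is injective on $\Gamma$ and on its $j$-fold
sumset. Moving the coefficients of $f$ along this map does not change
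$\int|f|^{2j}$. Gabriel's theorem therefore gives
$\int|f|^{2j}\le\int|f^+|^{2j}$. Here $f^+$ does not depend on $j$, has the same
$L^2$-norm as $f$, and has its frequencies among $D$ consecutive integers.
Summing the power series, we get $\Lambda_{|f|^2}\le\Lambda_{|f^+|^2}$ on
$(0,\infty)$. This proves the first assertion.

For \eqref{eq:compare} we use Lemma~\ref{lem:rate}(c). Let $g\in PW$ with
$\|g\|_2=1$, and let $V\ge0$ satisfy $\int_{\mathbb R}V|g|^2\ge\varepsilon$. Put
$G(x)=\sqrt D\,g(Dx)$ and, for $0<\xi<1$,
\[
f_\xi(x)=\sum_{j=0}^{D-1}\hat G(j+\xi)e^{2\pi ijx},\qquad
\tilde V(x)=\sup_{m\in\mathbb Z}V(D(x+m)).
\]
Fourier inversion gives $G(x+m)=\int_0^1f_\xi(x)e^{2\pi i\xi(x+m)}d\xi$. By
Parseval's identity, $\int_0^1|f_\xi(x)|^2d\xi=\sum_m|G(x+m)|^2$. Hence
\[
\int_0^1\!\!\int_0^1\tilde V|f_\xi|^2\,dx\,d\xi\ge\int_{\mathbb R}V|g|^2
\ge\varepsilon=\varepsilon\int_0^1\|f_\xi\|_2^2\,d\xi .
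\]
So some $f_\xi\ne0$ satisfies
$\int_0^1\tilde V|f_\xi|^2\ge\varepsilon\|f_\xi\|_2^2$. It follows that
$\cI_D(\varepsilon)\le\int_0^1h(\tilde V)\le D^{-1}\int_{\mathbb R}h(V)$, which
gives the first inequality in \eqref{eq:compare}.

Conversely, let $f$ have frequencies in $\{0,\dots,D-1\}$ and $\|f\|_2=1$. Let
$V\ge0$ be periodic with $\int_0^1V|f|^2\ge\varepsilon$. Put $M=\sqrt D$ and
$\phi(x)=M^{-1/2}\int_0^Me^{2\pi ix\xi}d\xi$. Then $\|\phi\|_2=1$ and
$\int_{|x|>1/2}|\phi|^2\le4/(\pi^2M)\le1/(2M)$. On $\mathbb R$ define
$g_y(x)=f(x)\phi(x-y)$ and $V_y(x)=V(x)1_{\{|x-y|\le1/2\}}$. By periodicity,
\[
\int_0^1\|g_y\|_2^2\,dy=1,\qquad
\int_0^1\!\!\int_{\mathbb R}V_y|g_y|^2\,dx\,dy\ge\varepsilon_1:=\Big(1-\frac1{2M}\Big)\varepsilon .
\]
Thus $\int V_y|g_y|^2\ge\varepsilon_1\|g_y\|_2^2>0$ for some $y$. The Fourier
transform of $g_y$ is supported in $[0,D+M]$, and
$\int_{\mathbb R}h(V_y)=\int_0^1h(V)$. Dilating $g_y$ and $V_y$ by the factor
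$D+M$, and taking the infimum over $f$ and $V$, we get
$\cI_\infty(\varepsilon_1)\le(D+M)\cI_D(\varepsilon)$. By
Lemma~\ref{lem:rate}(b),
$\cI_\infty(\varepsilon_1)\ge(1-1/M)\cI_\infty(\varepsilon)$. The second
inequality follows, since $(1+1/M)/(1-1/M)\le1+4/M$ for $M\ge2$.
\end{proof}

Now apply Theorem~\ref{thm:every} with $\gamma=(\ln s/s)^{1/3}$. By
\eqref{eq:ratebounds}, for every $\Gamma$ of size $D$,
\[
\Big|n^*(\Gamma,\varepsilon,\delta)-\frac s{\cI_\Gamma(\varepsilon)}\Big|
\le C\gamma\frac{Ds}{\varepsilon^2}\le C\gamma\frac{Ds}{\cI_\infty(\varepsilon)} .
\]
Since $s\le2D$, we have $D^{-1/2}\le C\gamma$. Theorem~\ref{thm:worst} follows
from Lemma~\ref{lem:compare}.\qed

\begin{remark}
For polynomials of degree $m$ in $d$ variables, that is, for
$\Gamma=\{-m,\dots,m\}^d$, the constant decreases geometrically with $d$. By
Minkowski's integral inequality, and by testing on product functions,
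$c_{\Gamma_1\times\Gamma_2}=c_{\Gamma_1}c_{\Gamma_2}$. Letting $\varepsilon\to0$
in \eqref{eq:compare} and using \eqref{eq:ratebounds} shows that
$c_{\{-m,\dots,m\}}/(2m+1)\to\kappa$. Hence Theorem~\ref{thm:every} and
\eqref{eq:ratebounds} give, for fixed $d$,
\[
n^*(\Gamma,\varepsilon,\delta)=\big(2\kappa^d+o(1)\big)\frac{D\ln(D/\delta)}{\varepsilon^2}
\qquad(m\to\infty,\ \varepsilon\to0).
\]
The bound \eqref{eq:tropp} has the constant $2$ for every $d$.
\end{remark}

\end{document}
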